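# AdaBoost Minimizes the Exponential Risk for $\ln^2 n$ Iterations and No Longer

Claude

*Autonomous unpublished manuscript*

## Abstract

When the span of the base class is dense, AdaBoost stopped after $n^{1-\varepsilon}$ iterations approaches the Bayes risk. We ask whether it also minimizes the exponential risk, the criterion it is built on, and whether, without denseness, its classifier approaches that of population AdaBoost. We show that a stopping sequence $t_n\to\infty$ guarantees either property on noisy data if and only if $t_n=O(\ln^2 n)$. Past this point the exponential risk of boosted trees can grow like $\exp(t_n^{1/2-o(1)})$, even under denseness. Without denseness, boosted stumps can reach a Bayes risk below $0.01$ after $\ln^2 n$ iterations and have risk above $0.99$ after $\ln^3 n$ or $n^{1-\varepsilon}$ iterations. If the limiting example weights have a finite $q$th moment, $1<q<2$, the exact threshold for the classifier becomes $n^{2-2/q}$.

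**Keywords:** boosting, adaboost, exponential risk, early stopping, misspecification

## 1. Introduction

AdaBoost (Freund and Schapire, 1997) is usually explained as a greedy minimizer of the exponential loss (Friedman et al., 2000). On this account the sample stands in for the distribution, and the algorithm stands in for population AdaBoost, which drives the exponential risk to its infimum (Breiman, 2004). Experiments have cast doubt on the account. Mease and Wyner (2008) observed that the exponential loss on held-out data can increase while the classification error stays low.

Consistency theory has not decided the matter. Jiang (2004) and Bickel et al. (2006) obtained good stopping times under conditions on the distribution. Bartlett and Traskin (2007) proved that $n^{1-\varepsilon}$ iterations give Bayes consistency for every base class with finite VC-dimension and dense span. Their proof controls the exponential risk of a *clipped* version of the output, so it does not bound the risk of the output itself. Clipping also leaves the span. The proof therefore does not identify the limiting classifier when the span is not dense, which is the usual situation for decision stumps.

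Three earlier results are closest to ours. Zhang and Yu (2005, Theorem 3.1) treat boosting with restricted step sizes. They show that the expected unclipped risk converges to its infimum over the span, provided the $l_1$-norm of the output is kept below a small multiple of $\ln n$. Telgarsky (2012) gives a separable distribution on which arbitrarily rescaled maximum margin solutions have large convex risk. Telgarsky et al. (2015) show that all population minimizing sequences share a limit, and that empirical minimizers reach it when the base class is finite. To our knowledge, no earlier result shows that early-stopped AdaBoost can miss this limit on noisy data.

We determine exactly which stopping sequences work (Corollary 13). For every class of finite VC-dimension and every noisy distribution, unmodified AdaBoost minimizes the exponential risk if $t_n\to\infty$ and $t_n=O(\ln^2 n)$. Our main contribution is the converse: every larger order fails for standard base classes, whatever the tie-breaking rule. Under denseness the exponential risk can diverge, and without denseness nearly all predictions can be reversed. Both failures occur for distributions with smooth densities. We also identify what makes polynomial stopping times safe for classification, namely a moment condition on the limiting weights, which denseness happens to imply.

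## 2. Notation

The observations $(X_i,Y_i)$, $i\ge1$, are independent copies of $(X,Y)\sim\mathcal P$, with $Y\in\{-1,1\}$. We write $P$ for expectation or probability under $\mathcal P$, and $P_n$ for the average over the first $n$ observations. Let $\eta(x)=P(Y=1\mid X=x)$ and $F_B=\frac12\ln(\eta/(1-\eta))$. Let $g(u)=1$ for $u>0$ and $g(u)=-1$ otherwise. The misclassification probability is $L$ and the Bayes risk is $L^\star$. The letters $c,C$ denote positive constants that may change from line to line.

The base class $\mathcal H$ consists of $\pm1$-valued functions. It is closed under negation, pointwise measurable, and of finite VC-dimension. Its span is $\mathcal F$, and $\mathcal F^t$ is the set of combinations of $t$ members. Put
$$\|f\|_\star=\inf\Big\{\sum|\alpha_i|: f=\sum\alpha_ih_i,\ h_i\in\mathcal H\Big\}\ \ge\ \sup_x|f(x)|.$$
A *tree* on $\mathbb R^d$ has splits of the form $x_j\le s$, and a *stump* is a tree with at most one split.

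The weight function of $f$ is $w_f(x,y)=e^{-yf(x)}$. We set
$$R(f)=Pw_f,\qquad R_n(f)=P_nw_f,\qquad R_{\mathcal H}=\inf_{\mathcal F}R,$$
and let $R^\star$ be the infimum of $R$ over measurable functions, so that $R_{\mathcal H}\ge R^\star\ge L^\star$. A *minimizing sequence* is a sequence in $\mathcal F$ along which $R\to R_{\mathcal H}$.

For a probability measure $Q$, AdaBoost starts from $f_0=0$ and repeats the following steps.

1. Choose $h_k\in\mathcal H$ maximizing $Q(w_{f_k}Yh)$. Call the maximum $G_k$, and let $r_k=Qw_{f_k}$.
2. Set $\alpha_k=\operatorname{artanh}(G_k/r_k)\ge0$ and $f_{k+1}=f_k+\alpha_kh_k$.

Since $Qw_{f_k+\alpha h_k}=r_k\cosh\alpha-G_k\sinh\alpha$, we have
$$Qw_{f_k+\alpha h_k}=r_k\frac{\cosh(\alpha_k-\alpha)}{\cosh\alpha_k},\qquad r_{k+1}=\frac{r_k}{\cosh\alpha_k}=\sqrt{r_k^2-G_k^2}.\tag{1}$$

Population AdaBoost takes $Q=P$, when the maxima exist. Otherwise $Q=P_n$, and we suppress the dependence of $f_k$ on $n$. Ties are broken arbitrarily. Stopping sequences $t_n$ are deterministic and tend to infinity. If $R_{\mathcal H}>0$, then $\inf_{\mathcal H}L>0$, so almost surely no base classifier is perfect on a large sample and all steps are finite.

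We use three known facts, with constants depending only on the VC-dimension.

- **(F1)** The class $g\circ\mathcal F^t$ has VC-dimension at most $Ct\ln(t+1)$ (Bartlett and Traskin, 2007, Lemma 3).
- **(F2)** With probability at least $1-\delta$, every $f\in\mathcal F^t$ with $|f|\le\zeta$ satisfies $|R(f)-R_n(f)|\le Ce^\zeta n^{-1/2}\big(\zeta\sqrt{t\ln(t+1)}+\sqrt{\ln(1/\delta)}\big)$ (Bartlett and Traskin, 2007, Lemma 4).
- **(F3)** For $u\in L^2(\mathcal P)$, $\mathrm E\sup_{h\in\mathcal H}|(P_n-P)(uYh)|^2\le CPu^2/n$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

## 3. Convergence to the Population Limit

We first outline the argument. Population AdaBoost converges to a weighting of the examples under which no base classifier has an edge. In a sample, that weighting leaves small edges. They are always $o(1/\ln n)$, because the weighting has finite entropy, and in general no better bound holds. In $t$ iterations AdaBoost moves a distance $o(\sqrt t)$ in $\|\cdot\|_\star$, yet it competes with every function at distance $o(\sqrt t)$. It can therefore exploit the leftover edges only when $\sqrt t\gg\ln n$. At the same scale it can assign a loss greater than $n$ to an unseen example.

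The assumption of Bartlett and Traskin is the following. We impose it only where stated.

**Condition 1** ***Denseness.*** $R_{\mathcal H}=R^\star$.

Call an integrable $w(x,y)\ge0$ *balanced* if $P(w\ln w)=0$ and $P(wYh)=0$ for all $h\in\mathcal H$. Let
$$\kappa(a,b)=a\ln(a/b)-a+b\ \ge\ (\sqrt a-\sqrt b)^2.$$
We shall use the pointwise identity
$$w_f=w-w\ln w+\kappa(w,w_f)-wYf,\tag{2}$$
which underlies the duality analysis of Collins et al. (2002). The next lemma is essentially the exponential case of the duality theory of Telgarsky et al. (2015). Appendix A gives a short proof.

**Lemma 1** *There is a balanced $w^\star$ such that $P|w_f-w^\star|\to0$ along every minimizing sequence. Under Condition 1, $w^\star=e^{-YF_B}$ and $P(w^\star)^2\le1$.*

An example is classified correctly if its weight is below one, and incorrectly if its weight is above one. We therefore measure the disagreement between $f$ and a weighting $w$ by
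$$\Delta_w(f)=P\big(g(f(X))\ne Y,\ w<1\big)+P\big(g(f(X))=Y,\ w>1\big).$$
Along every minimizing sequence $\Delta_{w^\star}\to0$. Under Condition 1, $\Delta_{w^\star}\to0$ is equivalent to $L\to L^\star$. Define
$$T_1(n)=\ln^2n,\qquad T_q(n)=n^{2-2/q}\quad(1<q<2).$$

**Theorem 2** *Let $R_{\mathcal H}>0$ and $q\in[1,2)$. Suppose that $P(w^\star)^q<\infty$, which is automatic for $q=1$. If $t_n=O(T_q(n))$, then almost surely $R_n(f_{t_n})\to R_{\mathcal H}$ and $\Delta_{w^\star}(f_{t_n})\to0$. If $t_n=O(\ln^2n)$, then also $R(f_{t_n})\to R_{\mathcal H}$ almost surely.*

The last assertion cannot be extended, even under Condition 1.

**Theorem 3** *Let $\mathcal H$ be the trees with at most $J\ge1$ splits on $\mathbb R^d$, $d\ge2$. Each distribution below satisfies Condition 1 and has $L^\star>0$.*

*a. Suppose $\limsup t_n/\ln^2n=\infty$. There is a distribution with $1/5\le\eta\le4/5$ and $L^\star<0.21$ for which, almost surely, infinitely many $n$ have both of the following properties. First, $R(f_{t_n})\ge n^4$. Second, one further AdaBoost step from $f_{t_n}$, computed on the first $2n$ observations, gives a classifier with risk above $0.49$.*

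*b. There is a distribution for which, almost surely, for all large $n$ and all $t$ with $C\ln^2n\,(\ln\ln n)^4\le t\le n$,*
$$\exp\big(c\sqrt t/\ln^2t\big)\le R(f_t)\le\exp\big(C\sqrt t\big).$$

*c. Let $J=1$ and $d=3$. Suppose $\limsup t_n/\ln^2n=\infty$ and $t_n=O(n^{1-\varepsilon})$ for some $\varepsilon\in(0,1)$. There is a distribution with $1/5\le\eta\le4/5$, under which $X$ has a $C^\infty$ density, such that $\limsup R(f_{t_n})=\infty$ almost surely.*

Without Condition 1 the classifier itself can fail, and each threshold $T_q$ is exact.

**Theorem 4** *Let $\mathcal H$ be the stumps on $\mathbb R^3$, and let $\delta>0$. Each distribution below has $0<L^\star\le\delta$, and for each, $\Delta_{w^\star}\to0$ implies $L\to L^\star$. In particular, every minimizing sequence is Bayes consistent.*

*a. Let $q\in[1,2)$ and $\limsup t_n/T_q(n)=\infty$. There is a distribution with $P(w^\star)^q<\infty$ for which $\limsup L(g(f_{t_n}))\ge1-\delta$ almost surely.*

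*b. There is a single distribution for which $\liminf L(g(f_{t_n}))\ge1-\delta$ almost surely whenever $t_n/(\ln^2n\,(\ln\ln n)^4)\to\infty$.*

### 3.1 Algorithmic Convergence of AdaBoost

Part (c) of the next lemma adapts the argument of Bickel et al. (2006) and Bartlett and Traskin (2007, Theorem 6). Its slow rate is harmless here. What we need is that it depends on $t$ and $\lambda$ only through $t/\lambda^2$.

**Lemma 5** *For every $Q$, the following hold.*

*a. $\sum_kG_k^2\le1$.*

*b. $\|f_t-f_s\|_\star^2\le2(t-s)(r_s/r_t-1)$ for $s\le t$.*

*c. If $\|\bar f\|_\star\le\lambda$ and $\lambda\ge1$, then $r_t\le Qw_{\bar f}+\big(4/\ln(1+t/\lambda^2)\big)^{1/3}$.*

**Proof** Part (a) follows from $G_k^2=r_k^2-r_{k+1}^2$. For (b), use
$$r_s/r_t=\prod_{s\le k<t}\cosh\alpha_k\ge1+\tfrac12\sum_{s\le k<t}\alpha_k^2$$
and the Cauchy–Schwarz inequality.

For (c), suppose $\epsilon=r_t-Qw_{\bar f}>0$. Then $\epsilon\le r_k\le1$ for $k\le t$, so (b) gives $\|f_k\|_\star^2\le2k/\epsilon$. By convexity,
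$$\epsilon\le r_k-Qw_{\bar f}\le Q\big(w_{f_k}Y(\bar f-f_k)\big)\le G_k\big(\lambda+\sqrt{2k/\epsilon}\big).$$
Thus $G_k^2\ge\epsilon^3/(4(k+\lambda^2))$. Summing over $k<t$ and applying (a) gives $\epsilon^3\ln(1+t/\lambda^2)\le4$. ■

In particular, population AdaBoost produces a minimizing sequence.

### 3.2 Convergence to a Balanced Weighting

Let $D_n(w)=\sup_{h\in\mathcal H}|P_n(wYh)|$ be the largest edge that $w$ leaves in the sample. The following uniform law of Marcinkiewicz–Zygmund type is proved in Appendix B.

**Lemma 6** *If $w$ is balanced, $q\in[1,2)$ and $Pw^q<\infty$, then $\sqrt{T_q(n)}\,D_n(w)\to0$ almost surely.*

We state the next condition for a general balanced weighting, because AdaBoost will turn out to converge to weightings other than $w^\star$.

**Condition 2** *The weighting $w$ is balanced, $r=Pw>0$, and $t_n=O(n^{1-\varepsilon})$ for some $\varepsilon>0$. Almost surely, the following hold.*

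*a.* ***Small edges.*** $\sqrt{t_n}\,D_n(w)\to0$.

*b.* ***Reachability.*** *For every $\epsilon>0$ there are $\bar f_n\in\mathcal F$ with $\|\bar f_n\|_\star^2=o(t_n)$ and $\limsup R_n(\bar f_n)\le r+\epsilon$.*

The use of a dual solution to control the iterates follows Telgarsky (2013), who treats Lipschitz losses, for which that solution is bounded.

**Theorem 7** *Under Condition 2, almost surely $R_n(f_{t_n})\to r$, $\|f_{t_n}\|_\star=o(\sqrt{t_n})$ and $\Delta_w(f_{t_n})\to0$.*

**Proof** Apply $P_n$ to (2). The strong law and Condition 2(a) give, for each fixed $C$,
$$R_n(f)=r+P_n\kappa(w,w_f)+o(1)\qquad\text{uniformly over }\|f\|_\star\le C\sqrt{t_n}.\tag{3}$$

We first show that $f_{t_n}$ lies in such a ball. Note that $r\le1=r_0$, since $P\kappa(w,1)\ge0$. Suppose $r_{t_n}<r/2$, and let $k$ be the last index with $r_k\ge r/2$. Some $f=f_k+\alpha h_k$ with $0\le\alpha\le\alpha_k$ has $R_n(f)=r/2$. By (1), $r/2\le2e^{-\alpha}$. With Lemma 5(b), this gives
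$$\|f\|_\star\le\sqrt{4t_n/r}+\ln(4/r),$$
which contradicts (3) for large $n$. Hence eventually $r_{t_n}\ge r/2$ and $\|f_{t_n}\|_\star\le\sqrt{4t_n/r}$.

Lemma 5(c) and Condition 2(b) give $\limsup r_{t_n}\le r$. It follows from (3) that $r_{t_n}\to r$ and $P_n\kappa(w,w_{f_{t_n}})\to0$.

Next fix $\epsilon>0$, and choose $s_n=o(t_n)$ with $s_n/(1+\|\bar f_n\|_\star^2)\to\infty$. Then $\limsup r_{s_n}\le r+\epsilon$. Applying Lemma 5(b) on $[0,s_n]$ and on $[s_n,t_n]$ gives
$$\limsup\|f_{t_n}\|_\star/\sqrt{t_n}\le\sqrt{2\epsilon/r}.$$
Since $\epsilon$ is arbitrary, the second assertion follows.

Finally, on the event measured by $\Delta_w(f)$, the number $1$ lies between $w$ and $w_f$, so $\kappa(w,w_f)\ge(\sqrt w-1)^2>0$. The empirical probability of this event is at most
$$P_n\big(0<|\sqrt w-1|\le\epsilon\big)+\epsilon^{-2}P_n\kappa(w,w_f).$$
For $f=f_{t_n}$ this tends to zero as $n\to\infty$ and then $\epsilon\to0$. By (F1), the VC inequality and Borel–Cantelli, the true and empirical probabilities differ by $o(1)$ uniformly over $\mathcal F^{t_n}$. ■

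**Proof of Theorem 2** Take $w=w^\star$, so that $r=R_{\mathcal H}$. Lemma 6 gives Condition 2(a), and a fixed $\bar f$ with $R(\bar f)\le r+\epsilon$ gives 2(b). Theorem 7 yields the first two assertions. If $t_n=O(\ln^2n)$, it also gives $\sup|f_{t_n}|=o(\ln n)$. Now apply (F2) with $\zeta=\frac14\ln n$ and $\delta=n^{-2}$. ■

### 3.3 Divergence of the Exponential Risk

Theorem 3(a) and (b) use two features that agree except at rare points. Each split can use either feature, and AdaBoost spends this freedom on the rare points, however small their weights have become.

We work in the first two coordinates and set the others to zero. The *block* on an integer interval $[l,l+m+1]$ consists of the $m$ *diagonal points* $(i,i)$, $l<i\le l+m$, and the two *corners*
$$z^+=(l+m+1,\,l),\qquad z^-=(l,\,l+m+1).$$
Our distributions live on blocks with disjoint intervals. All support points have distinct first coordinates, so on the support the indicator of each is half the difference of two stumps. Restricting truncations of $F_B$ to finite sets shows that Condition 1 holds.

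**Lemma 8** *Suppose a block with $m\ge2$ and a number $\theta>0$ satisfy the following.*

*(i) Both corners occur in the sample, $z^+$ only with label $+1$ and $z^-$ only with label $-1$.*

*(ii) At each diagonal point $(i,i)$, the label $(-1)^i$ has empirical mass at least $3\theta$, and the other label has empirical mass in $(0,2\theta]$.*

*Then $\max\{f_t(z^+),-f_t(z^-)\}\ge m/(20J)$ for every $t\ge4/\theta^2$.*

**Proof** Call a split $x_j\le s$ *inner* if $j\in\{1,2\}$ and $l\le s<l+m+1$. Every other split sends the whole block in one direction. An inner split separates the corners. Switching its coordinate between $1$ and $2$ exchanges their directions and affects no other support point.

We claim that a selected tree $h$ that is nonconstant on the block has $h(z^\pm)=\pm1$. The block travels together to a first inner split. Call a leaf below that node *reachable* if the path to it follows the direction of the block at every split that is not inner. Each child of the node has a reachable leaf, and both labels occur among the reachable leaves. So there are reachable leaves with opposite labels under different children.

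By switching coordinates at the node and along these two paths, we can send $z^+$ to the positive leaf and $z^-$ to the negative one, changing no other prediction on the support. By (i) and the positivity of the weights, this strictly increases the edge unless $h(z^\pm)=\pm1$ already. The claim follows.

Let $V(f)$ be the total variation of $f$ along the diagonal points of the block. Every tree has $V(h)\le2J$. Hence every selected tree satisfies $0\le V(h)\le J(h(z^+)-h(z^-))$. The steps are nonnegative, so
$$V(f_k)\le J\big(f_t(z^+)-f_t(z^-)\big)\qquad\text{for all }k\le t.\tag{4}$$

By Lemma 5(a), some $k<t$ has $G_k\le\theta/2$. Put $u=(-1)^if_k(i,i)$. Since the indicator of $(i,i)$ is half a difference of stumps, (ii) gives
$$3\theta e^{-u}-2\theta e^u\le G_k\le\theta/2,$$
and therefore $u>1/10$. This holds for every $i$, so $V(f_k)\ge(m-1)/5\ge m/10$. Now apply (4). ■

It remains to arrange that the opposite corner labels are unseen, but have probability much larger than $e^{-m/(20J)}$. Appendix C does this. Theorem 3(c) uses the construction of the next section and is proved in Appendix D.

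### 3.4 Reversal of the Classifier

Let $\mathcal H$ be the stumps on $\mathbb R^3$. We construct a support on which the members of $\mathcal F$ obey two linear identities. A large sample enforces the first. The second involves infinitely many points, and one unseen point suffices to release it. Closed paths, and sets that force exponential growth of the summands, are familiar in the study of sums of univariate functions (see Kłopotowski et al., 2004).

Fix an odd $m=2N-1\ge3$. The *cycle* consists of the points
$$v_{2i}=(1-i,-i,0)\ \ (0\le i<N),\qquad v_{2i+1}=(-i,-i,0)\ \ (0\le i<N-1),\qquad v_m=(1,1-N,0),$$
with nominal labels $y(v_i)=(-1)^i$. For $k\ge1$, *level $k$* consists of
$$\xi_{k,1}=(k,k,0),\qquad\xi_{k,2}=(k,0,k),\qquad\xi_{k,3}=(k+1,k,k),$$
with nominal labels $-1,-1,+1$. The *margin* of $f$ at a point is $u(x)=y(x)f(x)$.

**Lemma 9** *a. If $f(x)=\sum_{j=1}^3\phi_j(x_j)$ with bounded $\phi_j$, then*
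$$\sum_{i=0}^mu(v_i)=0,\qquad u(v_0)+\sum_{k\ge1}2^{-k}\sum_{j=1}^3u(\xi_{k,j})=0.\tag{5}$$

*b. Prescribe margins in $[-s,s]$ on the cycle and on levels $1,\dots,K$, except at $\xi_{K,3}$, subject to the first identity. Some $f\in\mathcal F$ with half-integer thresholds has these margins, vanishes on all higher levels, and satisfies $\|f\|_\star\le C_ms2^K$. Its margin at $\xi_{K,3}$ is determined by the second identity.*

**Proof** In each coordinate, the even and the odd cycle points take the same values with the same multiplicities. This proves the first identity. Normalize $\phi_2(0)=\phi_3(0)=0$. Then
$$u(v_0)=\phi_1(1),\qquad\sum_ju(\xi_{k,j})=\phi_1(k+1)-2\phi_1(k),\tag{6}$$
and the second identity follows by telescoping.

For (b), each of $v_0,\dots,v_{m-1}$ in turn determines one new value of $\phi_1$ or $\phi_2$, of size at most $ms$. The margin at $v_m$ is then correct by the first identity. Next, (6) determines $\phi_1(2),\dots,\phi_1(K)$, and $\xi_{k,1},\xi_{k,2}$ determine $\phi_2(k),\phi_3(k)$ for $k\le K$. These values satisfy $|\phi_j(k)|\le3s2^k$. Set all remaining values to zero. The indicator of $k-\frac12<x_j\le k+\frac12$ has norm at most one, which gives the bound. ■

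We now define the distribution. Take numbers $\ell_k\ge1$, $k\ge2$, with $\sigma=\sum_{k\ge2}2^{-k}\ell_k\le2$, and put
$$A=e^{-1/m},\qquad B=2\sinh(1+\ln2)-A>0,\qquad\beta=\tfrac23(1+\ln2)+2\sigma.$$
At a *clean* point $Y$ equals the nominal label, and at a *noisy* point $Y$ is a fair coin. The probabilities are proportional to the masses in the table. The last column defines a candidate $u^\star$ for the limiting margins.

| Point | Type | Mass of each point | $u^\star$ |
|---|---|---|---|
| $v_0$ | noisy | $2$ | $-1-\ln2$ |
| $v_1$ | clean | $2$ | $1/m+\ln2$ |
| $v_2,\dots,v_m$ | clean | $1$ | $1/m$ |
| level $1$ | clean | $Be^\beta/2$ | $\beta$ |
| level $k\ge2$ | noisy | $B2^{-k}/\sinh\ell_k$ | $-\ell_k$ |

The mass outside $\{v_2,\dots,v_m\}$ is bounded by an absolute constant. Choose $m$ so that this set has probability at least $1-\delta$. Then $0<L^\star\le\delta$.

**Lemma 10** *The limiting weighting is $w^\star=\exp(-Yy(X)u^\star(X))$. Consequently, $\Delta_{w^\star}\to0$ implies $L\to L^\star$. Moreover,*
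$$P(\text{level }k)\le C2^{-k}e^{-\ell_k}\quad(k\ge2),\qquad P(w^\star)^q\le C+C\sum_{k\ge2}2^{-k}e^{(q-1)\ell_k}.\tag{7}$$

**Proof** Call the proposed weighting $w$. Up to normalization, a point of mass $p$ contributes $\nu u$ to $P(wYf)$, where $\nu=pe^{-u^\star}$ at a clean point and $\nu=p\sinh(-u^\star)$ at a noisy one. From the table, $\nu$ equals $A+B$ at $v_0$, $A$ on the rest of the cycle, and $B2^{-k}$ on level $k$. Thus (5) gives $P(wYf)=0$ for all $f\in\mathcal F$. The values $u^\star$ also satisfy (5), with absolute convergence, so $P(w\ln w)=0$. By (2), $R(f)\ge Pw$ on $\mathcal F$.

Modify $u^\star$ by setting it to zero above level $K$ and subtracting $2\sum_{k>K}2^{-k}\ell_k$ on level $1$. The result satisfies (5), so by Lemma 9(b) it is the margin of some $f\in\mathcal F$. As $K\to\infty$, $P|w_f-w|\to0$. These functions therefore form a minimizing sequence, and $w=w^\star$.

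Every clean point has $w^\star<1$, and predictions at noisy points do not affect $L$. This proves the second assertion. The bounds (7) follow from the table and $\ell_k\ge1$. ■

**Lemma 11** *Almost surely the following holds. Suppose that, along some sequence of sample sizes, $K_n\to\infty$, $4^{K_n}=o(t_n)$, and level $K_n$ is absent from the sample. Then eventually along that sequence $f_{t_n}$ misclassifies all of $v_2,\dots,v_m$.*

**Proof** Work on the event that all empirical frequencies converge. Write $u_i=u(v_i)$. The contribution $\Phi(u)$ of the cycle to $R$ is proportional to
$$2\cosh u_0+2e^{-u_1}+\sum_{i=2}^me^{-u_i}.$$
On the hyperplane $\sum u_i=0$, this function is strictly convex and has compact sublevel sets. Its minimizer $\tilde u$ satisfies
$$-2\sinh\tilde u_0=2e^{-\tilde u_1}=e^{-\tilde u_2}=\dots=e^{-\tilde u_m}=\mu,\qquad m\ln\mu+\operatorname{arsinh}(\mu/2)=\ln2.$$
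Since $\operatorname{arsinh}(1/2)<\ln2$, we have $\mu>1$. Hence $\tilde u_i<0$ for $i\ge2$.

Let $\rho$ be the total probability of the levels $k\ge2$. Fix $s$. Use Lemma 9(b) to choose $\bar f_n$ with margins $\tilde u$ on the cycle, $s$ on level $1$, and zero at every other point except $\xi_{K_n,3}$. That point is unseen, so
$$\limsup R_n(\bar f_n)\le\Phi(\tilde u)+\rho+e^{-s}.$$
Also $\|\bar f_n\|_\star^2=o(t_n)$. By Lemma 5(c), and since $s$ is arbitrary,
$$\limsup R_n(f_{t_n})\le\Phi(\tilde u)+\rho.$$

Conversely, a noisy point $x$ contributes at least $2\sqrt{P_n(x,1)P_n(x,-1)}$ to $R_n(f)$, for every $f$, and this bound tends to $P(X=x)$. By Fatou's lemma, the levels $k\ge2$ contribute at least $\rho-o(1)$. The cycle contributes $(1+o(1))\Phi(u)$, uniformly in $f$. The cycle margins of $f_{t_n}$ therefore satisfy $\Phi(u)\to\Phi(\tilde u)$, and so $u\to\tilde u$. ■

**Proof of Theorem 4** For (a), let $s_n=\sqrt{T_q(n)}$. Choose increasing $n_j$ such that $t_{n_j}\ge16^js_{n_j}^2$ and $1<\ln n_j\le s_{n_j}\le n_j/e$. Put
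$$K_j=\lceil\log_2(2^js_{n_j})\rceil,\qquad\ell_{K_j}=\ln(n_j/s_{n_j}),$$
and let $\ell_k=1$ for all other $k$. The $K_j$ increase strictly, and $\sigma\le\frac12+\sum_j2^{-j}\le2$. For $q>1$ we have $2^{-K_j}e^{(q-1)\ell_{K_j}}\le2^{-j}$, so $P(w^\star)^q<\infty$ by (7).

Again by (7), level $K_j$ occurs among the first $n_j$ observations with probability at most $C2^{-j}$. Almost surely it is therefore absent for all large $j$. Since $4^{K_j}\le4^{j+1}s_{n_j}^2=o(t_{n_j})$, Lemma 11 applies.

For (b), take $\ell_k=1+2^k/k^2$, so that $\sigma\le2$. By (7) and Borel–Cantelli, almost surely every sufficiently high level $k$ is absent from the first $e^{\ell_k}$ observations. Let $K_n$ be the least $k$ with $\ell_k\ge\ln n$. Then $2^{K_n}=O(\ln n\,(\ln\ln n)^2)$, and Lemma 11 applies along all $n$. ■

**Remark 12** *Theorem 4(b) holds with a $C^\infty$ density if we also require $t_n=O(n^{1-\varepsilon})$.* To see this, *blur* the distribution by adding to $X$ an independent vector $W$ with a $C^\infty$ density supported in $[-1/4,1/4]^3$. For $f\in\mathcal F$, the average $\hat f(x)=\mathrm Ef(x+W)$ satisfies (5), and the functions of Lemma 9(b) are constant on each cube. So Lemma 10 is unchanged.

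Let $\tilde w$ be the weighting given by $\tilde u$ on the cycle, equal to $0$ on level $1$ and to $1$ on the higher levels. It is bounded, and it is balanced by the first identity in (5). Lemma 6 and the functions $\bar f_n$ of Lemma 11 verify Condition 2 for $\tilde w$. Theorem 7 gives $\Delta_{\tilde w}(f_{t_n})\to0$, and $\tilde w>1$ on the cubes around $v_2,\dots,v_m$.

### 3.5 The Exact Stopping Rules

Theorems 2–4 combine to give the characterization.

**Corollary 13** *Fix $J\ge1$ and $d\ge2$. For $t_n\to\infty$, the following are equivalent.*

*(i) $t_n=O(\ln^2n)$.*

*(ii) For trees with at most $J$ splits on $\mathbb R^d$, $R(f_{t_n})\to R^\star$ almost surely whenever $L^\star>0$ and Condition 1 holds.*

*(iii) For stumps on $\mathbb R^3$, $L(g(f_{t_n}))\to L^\star$ almost surely whenever $L^\star>0$ and every minimizing sequence is Bayes consistent.*

*Further, let $1<q<2$. For stumps on $\mathbb R^3$, $\Delta_{w^\star}(f_{t_n})\to0$ almost surely for all distributions with $R_{\mathcal H}>0$ and $P(w^\star)^q<\infty$ if and only if $t_n=O(n^{2-2/q})$.*

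Condition 1 gives $P(w^\star)^2\le1$, so Theorem 2 contains the consistency theorem of Bartlett and Traskin for $L^\star>0$. It also covers their stopping rule in cases where denseness fails.

**Corollary 14** *Let $\mathcal H$ be the stumps on $\mathbb R^d$. Suppose $\mathcal P$ has a density $p(x,y)\in[1/M,M]$ with respect to $\nu\times$ counting measure, where $\nu$ is a product probability measure. Then $\Delta_{w^\star}(f_{t_n})\to0$ almost surely for $t_n=O(n^{1-\varepsilon})$ and every $\varepsilon\in(0,1)$.*

**Proof** Let $f=\sum_j\phi_j(x_j)$ minimize $R$ over the span of the constants and finitely many stumps. A minimizer exists because both labels occur on every non-null cell. Stationarity on a non-null interval of coordinate $j$ shows that there $e^{2\phi_j}$ is within a factor $M^2$ of the constant
$$\int e^{-(f-\phi_j)}d\nu\Big/\int e^{f-\phi_j}d\nu.$$
So $f$ has essential oscillation at most $2d\ln M$. Since $R(f)\le1$, the essential infimum of $|f|$ is at most $\ln M$. Such minimizers give a uniformly bounded minimizing sequence, so $w^\star$ is bounded. Apply Theorem 2 with $q$ close to $2$. ■

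## 4. Discussion

The clipping step in the consistency proof for AdaBoost cannot be removed. In Theorem 3(b), after $n^{1-\varepsilon}$ iterations, the training loss tends to $R^\star$ and the classification risk tends to $L^\star$, while the exponential risk grows faster than every power of $n$. Theorem 3(a) shows that this can affect predictions as soon as training is resumed on more data.

The failure in Theorem 4 is not a gap between training error and test error. By (F1), the two agree asymptotically when $t_n=O(n^{1-\varepsilon})$, so both rise to at least $1-\delta$ while the training loss decreases. It also differs from the examples of Long and Servedio (2010), in which the population solution itself classifies badly. Here the population solution is Bayes optimal. AdaBoost reaches it and then leaves.

The assumption $R_{\mathcal H}>0$ is needed in Theorem 2. On separable data a base classifier can be perfect on the sample and imperfect on the population, and then the first step makes the exponential risk infinite.

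Our thresholds are worst-case statements, and the distributions that attain them are constructed. We do not know whether the exponential risk can diverge before $n^{1-\varepsilon}$ iterations when both class densities are bounded above and below on a cube. We also do not know whether Theorem 3 holds for half-spaces, or whether its smooth version extends from stumps to larger trees.

## Appendix A. Proof of Lemma 1

For $f,f'\in\mathcal F$,
$$P\big(\sqrt{w_f}-\sqrt{w_{f'}}\big)^2=R(f)+R(f')-2R\big(\tfrac{f+f'}2\big)\le R(f)+R(f')-2R_{\mathcal H}.\tag{8}$$
Thus $\sqrt{w_f}$ has a common $L^2$ limit $\sqrt{w^\star}$ along all minimizing sequences. It follows that $w_f\to w^\star$ in $L^1$ and $Pw^\star=R_{\mathcal H}$. Passing to the limit in $R(f+\alpha h)\ge R_{\mathcal H}$ shows that $P(w^\star e^{-\alpha Yh})$ is minimized at $\alpha=0$. Hence $P(w^\star Yh)=0$.

Replace each member $f$ of a minimizing sequence by $sf$, where $s$ minimizes $R(sf)$ over $[0,1]$. The new sequence is minimizing, and
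$$P(w_{sf}\ln w_{sf})=s\,\tfrac{d}{ds}R(sf)\le0.$$
Since $a\ln a\ge-1/e$, Fatou's lemma gives $P(w^\star\ln w^\star)\le0$. Identity (2) gives $R(f)\ge R_{\mathcal H}-P(w^\star\ln w^\star)$ on $\mathcal F$, and taking the infimum proves the reverse inequality.

Under Condition 1, (8) holds for every bounded measurable $f'$. Taking $f'$ to be truncations of $F_B$ shows that $w^\star=e^{-YF_B}$. Finally, $Pe^{-2YF_B}=P(0<\eta<1)\le1$. ■

## Appendix B. Proof of Lemma 6

Put $b_j=2^j/\sqrt{T_q(2^j)}$ for $j\ge1$, a nondecreasing sequence. Let $j(w)$ be the least $j$ with $b_j\ge w$. Then $2^{j(w)}$ is at most $C(1+w\ln^+w)$ if $q=1$, and at most $C(1+w^q)$ if $q>1$. In both cases $P2^{j(w)}<\infty$.

Let $u_j=w\mathbf 1\{w\le b_j\}$. Because $q<2$, we have $\sum_{j\ge i}2^j/b_j^2\le C2^i/b_i^2$. Interchanging sums and expectations gives
$$\sum_j2^jP(w>b_j)\le P2^{j(w)},\qquad\sum_j\frac{2^jPu_j^2}{b_j^2}\le CP2^{j(w)}.\tag{9}$$
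By the first bound, almost surely $u_j=w$ on the first $2^j$ observations for all large $j$.

For fixed $j$, the process $M_{j,n}=n\sup_h|(P_n-P)(u_jYh)|$ is a submartingale in $n$. Doob's inequality and (F3) give
$$\mathbf P\Big(\max_{n\le2^j}M_{j,n}>\epsilon b_j\Big)\le\frac{C2^jPu_j^2}{\epsilon^2b_j^2}.$$
By (9), this maximum is $o(b_j)$ almost surely.

Since $w$ is balanced, $|P(u_jYh)|\le P(w;\,w>b_j)$. The right side is $o(1/\ln b_j)$ if $q=1$, by the integrability of $w\ln w$, and $o(b_j^{1-q})$ if $q>1$. In both cases it is $o(b_j/2^j)$.

For $2^{j-1}<n\le2^j$ we conclude that $nD_n(w)=o(b_j)$. Since $b_j\le2n/\sqrt{T_q(n)}$, the lemma follows. ■

## Appendix C. Proof of Theorem 3(a) and (b)

Block $k$ has $m_k$ diagonal points. At $(i,i)$, the label $(-1)^i$ has probability $4\theta_k$ and the other label has probability $\theta_k$. Call $(z^+,1)$ and $(z^-,-1)$ the *usual* corner examples, and call $(z^+,-1)$ and $(z^-,1)$ the *contrary* ones. By Chernoff's bounds, hypothesis (ii) of Lemma 8 fails for block $k$ with probability at most $3m_ke^{-n\theta_k/8}$.

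**Part (a).** Let $n_0=100$. For $k\ge1$, set
$$m_k=\lceil100J\ln n_k\rceil,\qquad5m_k\theta_k=n_{k-1}^{-2},$$
and give each of the four corner examples probability $1/n_k$. We require $n_k\ge n_{k-1}^2$, so the blocks from $k$ onward have total probability at most $6n_{k-1}^{-2}$. The remaining probability, at least $0.999$, goes to the diagonal of a block $0$ with $m_0=100J$. Thus $L^\star<0.21$.

Choose the $n_k$ successively so that $t_{n_k}\ge4/\theta_k^2$. This is possible because $\limsup t_n/\ln^2n=\infty$. Take them large enough that, with probability at least $1-1/k$, the first $n_k$ observations satisfy (ii) for block $k$ and contain every example of positive probability in the earlier blocks. Let $E_k$ be the event that this happens and that, in addition:

- both usual examples of block $k$ occur by time $n_k$;
- both contrary examples of block $k$ first occur at times in $(n_k,2n_k]$;
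- no later block occurs by time $2n_k$.

Then $\mathbf P(E_k)\to e^{-2}(1-e^{-1})^4>0$. The event that infinitely many $E_k$ occur therefore has positive probability. It is invariant under finite permutations of the observations, so it has probability one by the Hewitt–Savage law.

On $E_k$, write $n=n_k$ and $f=f_{t_n}$. By Lemma 8, some contrary example has loss at least $n^5$. Hence $R(f)\ge n^4$.

Now consider the first $2n$ observations. Every example among them, other than the two contrary ones, occurs in the first half, and so has loss at most $nR_n(f)\le n$. Some stump is correct on both contrary examples. The best tree $h$ therefore errs on total loss at most $2n^2$, out of a total of at least $n^5$. Its step satisfies $e^{2\alpha}\ge n^3/2-1$, so $\alpha>\ln n$.

Both labels have been seen at each diagonal point of block $0$, so $|f|\le\ln n$ there and $g(f+\alpha h)=h$. The tree changes sign at most $J$ times along that diagonal. Its error on block $0$ is thus at least
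$$\tfrac12\theta_0\big(5m_0-3(J+1)\big)>0.49.$$

**Part (b).** For $k\ge1$, take $m_k=2^k$ and $\theta_k=c_0k^{-2}2^{-k}$, where $c_0$ normalizes the distribution. Give each usual example probability $\theta_k$, and each contrary example probability $\theta_ke^{-m_k/(40J)}$.

By Borel–Cantelli, two statements hold almost surely. For all large $n$, every block with $\theta_k\ge2/\sqrt n$ satisfies (ii) and has both usual examples in the sample. For all large $k$, neither contrary example of block $k$ occurs by time $e^{m_k/(40J)}$.

Given $t$, let $k$ be the largest index with $4/\theta_k^2\le t$. Then $m_k\asymp\sqrt t/\ln^2t$. If $C\ln^2n\,(\ln\ln n)^4\le t\le n$ and $C$ is large, then $\theta_k\ge2/\sqrt n$ and $m_k\ge40J\ln n$. Lemma 8 applies and gives
$$R(f_t)\ge\theta_ke^{m_k/(40J)}\ge\exp\big(c\sqrt t/\ln^2t\big).$$
For the upper bound, a single diagonal point carrying both labels keeps $\inf_fR_n(f)$ bounded away from zero for large $n$. Lemma 5(b) then gives $\sup|f_t|\le C\sqrt t$. ■

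## Appendix D. Proof of Theorem 3(c)

Use the point $v_0$ and the levels of Section 3.4, blurred as in Remark 12. Let $F_B=1/2$ on the cube at $v_0$ and $F_B=0$ elsewhere. Each cube of level $k$ has probability $p_k=2^{-k}/6$, except at indices $n_0=1<K_1<n_1<K_2<\cdots$, where for $j\ge1$
$$24\ln n_j\le2^{K_j}<48\ln n_j,\qquad p_{K_j}=n_j^{-2},\qquad p_{n_j}=\exp(-4^{n_j}).$$
For large $n_j$ these exceptions only reduce $p_k$. The cube at $v_0$ receives the remaining probability, which is at least $1/2$.

Lemma 9(b) gives $\psi_K\in\mathcal F$ with $\|\psi_K\|_\star\le C2^K$ that equals $F_B$ on every cube except that of $\xi_{K,3}$, where it equals $-2^{K-1}$. Since $R(\psi_{n_j})\to R^\star$, Condition 1 holds.

Let $\epsilon_j$ be the error term of Lemma 5(c) for $t=t_{n_j}$ and $\lambda=C2^{K_j}$, and let $M_j=\exp(4^{n_{j-1}})$. The assumption on $t_n$ allows us to choose the $n_j$ successively so that
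$$M_j\big(\sqrt{\epsilon_j}+n_j^{-\varepsilon/4}\big)\le1/j.\tag{10}$$

Write $n=n_j$ and $f=f_{t_n}$. The weighting $w^\star$ is bounded and satisfies Condition 2, so Theorem 7 gives $\|f\|_\star\le\sqrt{t_n}$ eventually. With probability tending to one, level $K_j$ is unseen. In that case $R_n(\psi_{K_j})=P_nw^\star$, and so $R_n(f)\le P_nw^\star+\epsilon_j$. By (2) and (F3),
$$P_n\kappa(w^\star,w_f)\le\epsilon_j+O_P(n^{-\varepsilon/2}).$$
With $z=Y(f-F_B)$, we have
$$\kappa(w^\star,w_f)=w^\star(e^{-z}-1+z)\ge c\min(z^2,|z|).$$
By symmetrization and contraction, $P|f-F_B|$ and $P_n|f-F_B|$ differ by $O_P(\sqrt{t_n/n})$, uniformly over $\|f\|_\star\le\sqrt{t_n}$. Together with (10), these bounds give $M_jP|f-F_B|\to0$ in probability.

Apply the second identity in (5) to the cube averages $\hat f$. The term at $v_0$ is $1/2+o_P(1)$. The levels $k<n_j$ other than $K_j$ have $2^{-k}/p_k\le M_j$, so together they contribute $o_P(1)$. The levels $k\ge n_j$ contribute at most $6\cdot2^{-n}\sqrt{t_n}$.

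With probability tending to one, some cube of level $K_j$ must therefore have $|\hat f|\ge2^{K_j}/8\ge3\ln n$. Jensen's inequality gives
$$R(f)\ge n^{-2}\cosh(3\ln n)\ge n/2.$$
An almost surely divergent subsequence exists, which completes the proof. ■
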